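# Order Privacy Needs Only a Uniform Shuffler

Claude

*Autonomous unpublished manuscript*

## Abstract

$d_\sigma$-privacy hides the order of a data sequence within each of many overlapping groups while leaving coarser trends learnable. It was proposed together with a new kind of trusted shuffler, one that knows the groups and permutes non-uniformly. We show that the ordinary uniform shuffler can do the same job. Take any $d_\sigma$-private, data-independent shuffler on an alphabet of at least three letters. Let each data owner independently draw a tag distributed like her own output position, and shuffle the tagged responses uniformly. This protocol has exactly the same marginals. Its privacy parameter is larger by a factor $O(\log(k/\beta))$, where $k$ bounds the group size and $\beta$ is a failure probability. Conversely, every private tagging protocol with doubly stochastic marginals is matched by the maximum-entropy shuffler. Both facts follow from a convex characterization of the achievable marginals, valid for every group assignment. The logarithmic loss is optimal up to a $\log\log$ factor. For binary responses, the replacement holds after adding dummy messages. For geographic groups we determine the best resolution of any shuffler up to a logarithm, and show that the uniform shuffle model improves on it polynomially.

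## 1 Introduction

Under local differential privacy (LDP), the position of a response identifies its owner. An adversary can therefore collect the responses of a person's household and use them to infer her private value. A uniform shuffler blocks this attack by erasing positions, but it also erases every trend that depends on position. Meehan, Roy Chowdhury, Chaudhuri and Jha (2021) introduced $d_\sigma$-privacy to describe the ground in between. Each data owner names a group, and reordering the responses within any one group must be nearly undetectable. Consider a variant of their example.

> **Problem.** A health agency wants to map a disease across a city. Every resident wants her household's responses to be hidden among those of her own neighborhood. The neighborhoods overlap, so they cannot be shuffled separately.

There are two ways to collect the data.

> **Strategy 1.** A trusted shuffler learns who sent each response and which groups the sender belongs to. It applies a random permutation designed for those groups.

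> **Strategy 2.** Each resident independently attaches a noisy address to her response. An ordinary shuffler, which knows nothing about the groups, permutes these pairs uniformly.

**Strategy 1** is the framework of Meehan et al., who instantiate it with a Mallows model. They motivate it by trade-offs that neither LDP nor uniform shuffling offers alone. **Strategy 2** stays within the standard shuffle model. It appears weaker, since Strategy 1 can correlate the movements of all the responses. Yet Strategy 1 has its own handicap, because it must fill every position exactly once. ***Which trade-offs between order privacy and learnability can a shuffler achieve, and does it have to be non-uniform to achieve them?***

We answer this for every measure of utility that depends on the *marginals*, the probabilities with which each response reaches each position. Such measures include expected displacement, the expected fraction of any region that is preserved, and the bias of every linear query. Our contributions are as follows.

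- **A characterization.** For every group assignment and every alphabet of at least three letters, two convex conditions describe the achievable marginals, up to a logarithmic factor in the privacy parameter (Thm. 4.1). The two strategies are therefore equivalent. Moreover, maximum-entropy shufflers match all other shufflers simultaneously for all such measures of utility.
- **Binary responses.** With a constant expected number of messages per owner, the uniform shuffler also replaces every shuffler that is private only on binary data (Thm. 4.4).
- **A separation.** For neighborhoods of radius $r$ in the plane, the best shuffler moves responses a distance $\widetilde\Theta(r^2)$. The uniform shuffle model achieves $\widetilde O(r^{3/2})$ (Thm. 5.1).

## 2 Related Work

The shuffle model (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019) has mostly been studied as a way to amplify differential privacy. Work on differentially oblivious and imperfect shufflers (Gordon et al., 2022; Ghazi et al., 2023) asks whether a non-uniform shuffler can stand in for a uniform one. We ask the reverse question, in a setting where non-uniformity is the source of utility.

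The closest work is that of Meehan et al. (2021). They analyze one family of mechanisms, whose reference permutation is chosen heuristically. They neither bound the utility of other shufflers nor compare with tagging before a uniform shuffle.

Independent perturbation of locations is the basis of geo-indistinguishability (Andrés et al., 2013). Ghazi et al. (2023) obtain an imperfect shuffler by sorting independent delays, and Bailie et al. (2025) analyze the privacy of a data swapping algorithm. These works concern particular constructions, whereas our reduction starts from an arbitrary shuffler. The sources of our mathematical tools are credited in App. A.9.

## 3 Background

**Notations.** There are $n$ data owners. Their LDP responses form a sequence $\mathbf y\in\mathcal Y^n$, where $\mathcal Y$ is an alphabet of $q$ letters. A *bag* is a multiset. A group assignment $\mathcal G$ is any family of subsets of $[n]$, and $k\ge2$ bounds their sizes. For probability vectors, $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ is the Hellinger distance. Logarithms are natural.

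### 3.1 $d_\sigma$-privacy

Two sequences are *neighbors* if one is obtained from the other by permuting the entries indexed by a single group $G\in\mathcal G$.

**Definition 3.1.** A mechanism $\mathcal A$ is *$(\alpha,\delta,\mathcal G)$-$d_\sigma$ private* if, for all neighbors $\mathbf y,\mathbf y'\in\mathcal Y^n$ and all events $O$,
$$\Pr[\mathcal A(\mathbf y)\in O]\le e^\alpha\Pr[\mathcal A(\mathbf y')\in O]+\delta .$$

The case $\delta=0$ is the definition of Meehan et al. We fix $\mathcal G$ and $\mathcal Y$ and say *$(\alpha,\delta)$-private*.

### 3.2 Maximum-Entropy Permutations

Let $P$ be doubly stochastic. Among random permutations with $\Pr[\pi(i)=j]=P_{ij}$, exactly one law has maximum entropy. It has the form
$$\Pr[\pi]\propto\prod_i A_{i,\pi(i)}\tag{1}$$
for a nonnegative matrix $A$. This follows from Lagrange duality, since by Birkhoff's theorem $P$ is in the relative interior of the convex hull of the permutation matrices contained in its support.

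## 4 Order Privacy and Uniform Shuffling

### 4.1 Problem Setting

A *labeling mechanism* draws a random vector $(J_1,\dots,J_n)\in[n]^n$ independently of the data, and releases the bag of pairs $(J_i,y_i)$. Its *marginal matrix* is $P_{ij}=\Pr[J_i=j]$. We write $P_i$ for row $i$, and $P_Y$ for the average of the rows in a set $Y$.

A *shuffler* is a labeling mechanism for which $i\mapsto J_i$ is always a permutation. Its output is then the shuffled sequence. This covers every data-independent shuffling mechanism, including the Mallows mechanism. Two labeling mechanisms are determined by $P$ alone.

- $\mathsf{Tag}_P$: owner $i$ draws $J_i\sim P_i$ independently and sends $(J_i,y_i)$ through a uniform shuffler.
- $\mathsf{Max}_P$: for doubly stochastic $P$, the shuffler that applies the maximum-entropy permutation (1).

Neither affects the LDP guarantee of the responses.

### 4.2 Definition of Smooth Marginals

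**Key Insight.** Privacy forces any two members of a group to have similar marginals. It also limits the *total* discrepancy across the group, however the labels are correlated. The alphabet determines how finely an adversary can measure that total.

**Definition 4.1.** A stochastic matrix $P$ is *$(\alpha,\delta)$-smooth* if every $G\in\mathcal G$ satisfies the following conditions.

**(S1)** For all $i,i'\in G$, $\ \sum_j(P_{ij}-e^\alpha P_{i'j})_+\le\delta$.

**(S2)** For every family of at most $q$ disjoint nonempty sets $Y_c\subseteq G$,
$$\sum_c|Y_c|\,H^2(P_{Y_c},P_G)\le30\alpha^2 .$$

Both conditions are convex in $P$.

### 4.3 Privacy Implications

**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold for every group assignment and all $0<\alpha\le1/C$, $\ 0\le\delta\le\alpha^3/k^4$ and $0<\beta<1$.*

*(a) If $q\ge3$, the marginal matrix of every $(\alpha,\delta)$-private labeling mechanism is $(\alpha,\delta)$-smooth.*

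*(b) If $P$ is $(\alpha,\delta)$-smooth, then $\mathsf{Tag}_P$ is $(\alpha',\delta')$-private, where*
$$\alpha'=C\alpha\log(k/\beta),\qquad\delta'=\beta+2k^3\delta/\alpha .$$
*If $P$ is also doubly stochastic, the same holds for $\mathsf{Max}_P$.*

The proof is in Apps. A.2–A.4. Applying (a) and then (b) turns any private shuffler into a single-message protocol for the uniform shuffler. In the same way, it turns any private tagging protocol with doubly stochastic marginals into a shuffler. The marginals are unchanged. The loss does not depend on $n$, on $q$, or on how the groups overlap. Handling a reordering one transposition at a time would instead lose a factor of order $k$.

The theorem also reduces mechanism design from $n!$ variables to $n^2$.

**Corollary 4.2.** *In the setting of Thm. 4.1 with $q\ge3$, assign an arbitrary cost to sending response $i$ to position $j$. Let $P^*$ minimize the expected total cost over smooth doubly stochastic matrices. Then $\mathsf{Tag}_{P^*}$ and $\mathsf{Max}_{P^*}$ are $(\alpha',\delta')$-private, and no $(\alpha,\delta)$-private shuffler has smaller expected cost.*

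When $q\ge k$, convexity of $H^2$ shows that (S2) need only be checked for the partition into singletons. The convex program then has polynomial size.

Some loss in Thm. 4.1 is unavoidable.

**Proposition 4.3.** *Let $0<\alpha\le1$, $\ q\ge k=n$ and $\mathcal G=\{[k]\}$, and put $\beta=k^{-k}/2$. There is an $(\alpha,0)$-private shuffler, with marginal matrix $P$, such that neither $\mathsf{Tag}_P$ nor $\mathsf{Max}_P$ is $(\alpha',\beta)$-private for any $\alpha'<k\alpha/5-\log2$.*

Here $\log(k/\beta)=\Theta(k\log k)$. So the factor $\log(k/\beta)$ is optimal up to $\log\log(k/\beta)$, and insisting on $\delta'=0$ would cost a factor of order $k$. The proof is in App. A.5.

### 4.4 A Mechanism for Binary Responses

Part (a) uses a third letter to mark the owners outside a group. For two letters we use the following protocol, which makes sense for any finite alphabet.

> **Algorithm 1: $\mathsf{Pad}_P$, as run by owner $i$.**
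> 1. Create a Poisson(1) number of messages $(J,y_i)$, each with an independent tag $J\sim P_i$.
> 2. For each letter $c$, create an independent Poisson(1) number of dummy messages $(i,c)$.
> 3. Send all the messages through the uniform shuffler.

The number of messages equal to $(j,c)$ has mean $1+\sum_{i:y_i=c}P_{ij}$. After subtracting one, this is the probability that a shuffler with marginals $P$ outputs $c$ at position $j$.

**Theorem 4.4.** *Let $q=2$, $\ 0<\alpha\le1/10$ and $\delta\le\alpha^2/k^2$. If an $(\alpha,\delta)$-private shuffler has marginal matrix $P$, then $\mathsf{Pad}_P$ is $\big(10\alpha(2+\log\frac1\beta),\beta\big)$-private for every $\beta\in(0,1)$.*

The proof is in App. A.6. Both replacements also preserve the mean squared error of linear queries, such as the prevalence in a region, up to a factor set by the local randomizer.

**Proposition 4.5.** *Let the responses be independent, and let $g:\mathcal Y\to[-1,1]$ satisfy $\operatorname{Var}g(y_i)\ge s^2>0$ for all $i$. Suppose an analyst estimates a fixed quantity by $\sum_ju_jg(z_j)$, where $\mathbf z$ is the output of a shuffler with marginals $P$. Then there are estimates from $\mathsf{Tag}_P$ and $\mathsf{Pad}_P$ whose mean squared errors are larger by factors of at most $s^{-2}$ and $(q+2)s^{-2}$, respectively.*

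For binary $\epsilon$-LDP randomized response with $g=\pm1$, we have $s^{-2}=\cosh^2(\epsilon/2)$. The proof is in App. A.7.

## 5 Evaluation

We evaluate the strategies analytically on the problem from the introduction, asking two questions.

**Q1.** How far must a private shuffler move the responses?

**Q2.** Can the uniform shuffle model do better?

Place the owners on a two-dimensional discrete torus with the $\ell_\infty$ distance $d$. The groups are the balls of integer radius $r\ge1$, so $k=(2r+1)^2$. The *displacement* of $P$ is $\frac1n\sum_{i,j}P_{ij}\,d(i,j)$.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following hold for $q\ge3$, $\ 0<\alpha\le1/C$, $\ 0<\delta\le\alpha^3/k^4$ and every sufficiently large torus.*

1. *Every $(\alpha,\delta)$-private shuffler has displacement at least $r^2/(C\alpha)$.*
2. *Some $(\alpha,\delta)$-private shuffler has displacement at most $Cr^2\log(k/\delta)/\alpha$.*
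3. *$\mathsf{Pad}_P$ is $(\alpha,\delta)$-private for some doubly stochastic $P$ of displacement at most $Cr^{3/2}\sqrt{\log(1/\delta)/\alpha}$.*

The proof is in App. A.8.

**Q1.** The best displacement is bounded independently of the population, but it is much larger than a neighborhood. For fixed $\alpha$, protecting neighborhoods of $k$ people moves the average response across a region of about $k^2$ people.

**Q2.** The uniform shuffle model needs regions of only about $k^{3/2}$ people. For a fixed alphabet and randomizer, its dummy messages add variance of the same order as the LDP noise (App. A.7).

## 6 Conclusion

Up to a logarithmic factor in privacy, the marginals of any $d_\sigma$-private shuffler can be obtained with a uniform shuffler that knows nothing about the groups. For alphabets of three or more letters, these marginals are described by an explicit convex set. The results concern data-independent shufflers, and they reproduce marginals and the accuracy of linear queries rather than the whole output distribution. Data-dependent shufflers, and a matching characterization for two letters, remain open.

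## References

- N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. STOC, 2022.
- N. Anari, A. Rezaei. A tight analysis of Bethe approximation for permanent. FOCS, 2019.
- M. Andrés, N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability. CCS, 2013.
- J. Bailie, R. Gong, X.-L. Meng. A refreshment stirred, not shaken. arXiv:2501.08449, 2025.
- A. Bittau et al. Prochlo: strong privacy for analytics in the crowd. SOSP, 2017.
- E. Carlen, E. H. Lieb, M. Loss. An inequality of Hadamard type for permanents. Methods Appl. Anal., 2006.
- A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT, 2019.
- Ú. Erlingsson et al. Amplification by shuffling. SODA, 2019.
- B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages. ICML, 2020.
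- B. Ghazi, R. Kumar, P. Manurangsi, J. Nelson, S. Zhou. Differentially private aggregation via imperfect shuffling. arXiv:2308.14733, 2023.
- S. D. Gordon, J. Katz, M. Liang, J. Xu. Spreading the privacy blanket. ACNS, 2022.
- L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable homogeneous polynomials. Electron. J. Combin., 2008.
- Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- N. Linial, A. Samorodnitsky, A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. Combinatorica, 2000.
- C. Meehan, A. Roy Chowdhury, K. Chaudhuri, S. Jha. Privacy implications of shuffling. arXiv:2106.06603, 2021.
- J. Radhakrishnan. An entropy proof of Bregman's theorem. J. Combin. Theory A, 1997.
- R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. Ann. Math. Statist., 1964.
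- J. H. van Lint. Notes on Egoritsjev's proof of the van der Waerden conjecture. Linear Algebra Appl., 1981.

## A Appendix

### A.1 Background, Continued

Below, $C$ denotes absolute constants that may change between occurrences. We use the standard inequalities $\mathrm{TV}\le H$, $\ H^2\le2\,\mathrm{TV}$ and $H^2\le\mathrm{KL}\le\chi^2$, and three facts about permanents.

**Alexandrov's inequality** (see van Lint, 1981). Let $Q(x,x')$ be the permanent of a square matrix whose first two rows are $x,x'$ and whose other rows are fixed and nonnegative. For $x\ge0$ and real $x'$,
$$Q(x,x')^2\ge Q(x,x)\,Q(x',x').\tag{2}$$

**The Egorychev–Falikman theorem** (see van Lint, 1981). An $m\times m$ doubly stochastic matrix has permanent at least $m!/m^m$.

**The Carlen–Lieb–Loss inequality** (2006, Thm. 1.1). For a real $m\times m$ matrix $B$,
$$\frac{|\operatorname{per}B|}{m!}\le\prod_s\Big(\frac1m\sum_iB_{is}^2\Big)^{1/2}.\tag{3}$$

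### A.2 Proof of Theorem 4.1(a)

Call two distributions *$(\alpha,\delta)$-close* if they satisfy the inequality of Def. 3.1 in both directions. Closeness is preserved by mixtures and by post-processing.

**Lemma A.1.** *Let $\lambda,\bar\lambda$ be $(\alpha,\delta)$-close, with $\alpha\le1$ and $\delta\le\alpha^2/k^2$. Suppose $|F|\le k^2$, $\ \mathbb E_{\bar\lambda}F=0$, $\ \mathbb E_\lambda F=X$ and $\mathbb E_{\bar\lambda}F^2\le2X$. Then $X\le10\alpha^2$.*

*Proof.* Clipping $\lambda$ pointwise to $[e^{-\alpha}\bar\lambda,e^\alpha\bar\lambda]$ changes it by at most $2\delta$ in $\ell_1$. Hence
$$X\le(e^\alpha-1)\sqrt{2X}+2\delta k^2\le X/2+(e^\alpha-1)^2+2\alpha^2 .$$
Finally, $(e^\alpha-1)^2\le3\alpha^2$. ∎

For (S1), give owner $i$ one letter and everybody else another. The output reveals $J_i$. After exchanging the responses of $i$ and $i'$, it reveals $J_{i'}$. So $P_i$ and $P_{i'}$ are $(\alpha,\delta)$-close.

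For (S2), first take at most $q-2$ disjoint sets $Y_c$. Together with the rest of $G$, they partition $G$ into classes. Let $Y(i)$ be the class of $i$. Choose an input $\mathbf y$ with a separate letter for each class and one further letter outside $G$.

Post-process the output by dealing the labels attached to each class's letter to the members of that class, in uniformly random order. This gives a vector $(K_i)_{i\in G}$. Let $\lambda$ be its law on input $\mathbf y$. Let $\bar\lambda$ be its law when the entries of $\mathbf y$ in $G$ are first permuted uniformly. These laws are $(\alpha,\delta)$-close. Under $\lambda$ we have $K_i\sim P_{Y(i)}$, while $\bar\lambda$ is exchangeable with marginal $P_G$.

On the support of $P_G$, put $f_i=P_{Y(i)}/P_G-1$ and $F=\sum_if_i(K_i)$. Then $|F|\le k^2$, $\ \mathbb E_{\bar\lambda}F=0$, and
$$X:=\mathbb E_\lambda F=\sum_i\mathbb E_{P_G}f_i^2=\sum_i\chi^2(P_{Y(i)}\|P_G).$$
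Let $K,K'$ be two distinct coordinates (the case $|G|=1$ is trivial). Since $\sum_if_i=0$, exchangeability and Cauchy–Schwarz give
$$\mathbb E_{\bar\lambda}F^2=X-\sum_i\mathbb E_{\bar\lambda}f_i(K)f_i(K')\le2X .$$
By Lemma A.1, $\sum_c|Y_c|H^2(P_{Y_c},P_G)\le X\le10\alpha^2$. When $q\ge3$, any $q$ sets split into three families of at most $q-2$ sets. This gives (S2). ∎

### A.3 Three Lemmas

Let $W\ge0$ be a symmetric function of $k$ labels, and define
$$\Phi(x_1,\dots,x_k)=\sum_{j_1,\dots,j_k}W(j_1,\dots,j_k)\prod_ix_i(j_i).$$
Call $W$ *admissible* if $Q=\Phi(\cdot,\cdot,x_3,\dots,x_k)$ satisfies (2) whenever $x_3,\dots,x_k\ge0$. We consider probability laws
$$\mu(j_1,\dots,j_k)\propto W(j_1,\dots,j_k)\prod_ia_i(j_i),\qquad a_i\ge0,\quad W\text{ admissible}.\tag{4}$$

The first lemma passes from marginals to weights.

**Lemma A.2.** *Let $P_1,P_2$ be the first two marginals of (4). Suppose $\sum_j\sqrt{P_{1j}P_{2j}}=1/\cosh t$ with $0\le t<\infty$. Then there is $\kappa>0$ such that, whenever $P_{1j}P_{2j}>0$,*
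$$\Big|\log\frac{\kappa\,a_1(j)}{a_2(j)}-\log\frac{P_{1j}}{P_{2j}}\Big|\le t .$$

*Proof.* Let $Q=\Phi(\cdot,\cdot,a_3,\dots,a_k)$ and $Z=Q(a_1,a_2)$. With $e_j$ the coordinate vectors,
$$P_{1j}=a_1(j)Q(e_j,a_2)/Z,\qquad P_{2j}=a_2(j)Q(e_j,a_1)/Z .$$
Cauchy–Schwarz gives $Z/\cosh t\le\sqrt{Q(a_1,a_1)Q(a_2,a_2)}$. We may therefore rescale $a_1,a_2$ so that $Q(a_1,a_1)=Q(a_2,a_2)=1$, and then $Z\le\cosh t$.

For $s>t$, put $x'=e^sa_2-a_1$. Then $Q(x',x')=2e^s(\cosh s-Z)>0$ and $Q(a_2,x')=e^s-Z>0$. For $h\ge0$, the vector $x=a_2+he_j$ is nonnegative and has $Q(x,x)\ge1$. By (2), $Q(a_2+he_j,x')$ vanishes for no $h\ge0$. This forces $Q(e_j,x')\ge0$.

Letting $s\downarrow t$ gives $Q(e_j,a_1)\le e^tQ(e_j,a_2)$. The same holds with $a_1$ and $a_2$ exchanged. ∎

The second lemma says that labels with equal weights concentrate like independent labels.

**Lemma A.3.** *Let $\mu_0$ be a law (4) with all weights equal to $a$. Write $\mathbb E_0$ for its expectation and $\nu$ for its marginal.*

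*(i) If $\mathbb E_\nu f=0$, then $\mathbb E_0\big(\sum_if(J_i)\big)^2\le k\,\mathbb E_\nu f^2$.*

*(ii) If $f>0$, then $\mathbb E_0\prod_if(J_i)\le(\mathbb E_\nu f)^k$.*

*(iii) If $f_1,\dots,f_k>0$, then $\mathbb E_0\prod_if_i(J_i)\le\prod_i(\mathbb E_\nu f_i^2)^{1/2}$.*

*Proof.* (i) Inequality (2) with $x=a$ and $x'=af$ gives $\mathbb E_0f(J_1)f(J_2)\le0$.

(ii) By (2), the positive sequence $s_m=\mathbb E_0\prod_{i\le m}f(J_i)$ is log-concave. As $s_0=1$, we get $s_k\le s_1^k$.

(iii) Normalize so that $\mathbb E_\nu f_i^2=1$, and put $f=(\frac1k\sum_if_i^2)^{1/2}$. By exchangeability, the left side is $\mathbb E_0\operatorname{per}(f_i(J_s))_{i,s}/k!$. By (3) and (ii), this is at most $(\mathbb E_\nu f)^k\le1$. ∎

The third lemma estimates permanents of nearly constant matrices. Here $\|\cdot\|$ is the Frobenius norm.

**Lemma A.4.** *Let $B_{is}=1+w_{is}$ be an $m\times m$ matrix with $|w_{is}|\le1/10$ and $\sum_iw_{is}=0$ for each $s$. Put $R=\operatorname{per}B/m!$ and $\bar w_i=\frac1m\sum_sw_{is}$. Draw a permutation $\sigma$ with probability proportional to $\prod_sB_{\sigma(s),s}$, and write $\Pr[\sigma(s)=i]=(1+x_{is})/m$. Then $|x_{is}|\le1/2$ and*
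$$-2\sum_i\bar w_i^2\ \le\ \log R\ \le\ C\,\frac{\log(2m)}{m^2}\|w\|^2-\frac{\|x-w\|^2}{12m}.$$

*Proof.* The case $m=1$ is trivial. Let $p_{is}=(1+x_{is})/m$ and $\varepsilon=\max|w_{is}|$. Exchanging two values of $\sigma$ changes its weight by a factor of at most $(\frac{1+\varepsilon}{1-\varepsilon})^2\le1+5\varepsilon$. So $p_{is}\le(1+5\varepsilon)p_{i's}$, and $|x_{is}|\le5\varepsilon\le1/2$.

*Lower bound.* By Sinkhorn (1964), $B=D_1M^*D_2$ with $D_1,D_2$ positive diagonal and $M^*$ doubly stochastic. For any doubly stochastic $M$,
$$\sum_{i,s}M_{is}\log\frac{B_{is}}{M_{is}}=\log\det(D_1D_2)-\sum_s\mathrm{KL}(M_{\cdot s}\|M^*_{\cdot s})\le\log\det(D_1D_2).$$
The Egorychev–Falikman theorem now gives $\log R\ge-\sum_s\mathrm{KL}(M_{\cdot s}\|B_{\cdot s}/m)$. Take $M_{is}=(B_{is}-\bar w_i)/m$, which is doubly stochastic. By $\mathrm{KL}\le\chi^2$, the sum is at most $\frac1m\sum_{i,s}\bar w_i^2/B_{is}\le2\sum_i\bar w_i^2$.

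*Upper bound.* Writing $\operatorname{Ent}$ for Shannon entropy,
$$\log\operatorname{per}B=\operatorname{Ent}(\sigma)+\sum_{i,s}p_{is}\log B_{is}.$$
Fix an order of the columns. Compare $\sigma$ with the sampler in which each column $s$ in turn picks an unused row $i$ with probability proportional to $p_{is}$. Entropy is at most cross-entropy, so
$$\operatorname{Ent}(\sigma)\le-\sum_{i,s}p_{is}\log p_{is}+\sum_s\mathbb E\log F_s ,$$
where $F_s$ is the $p_{\cdot s}$-mass of the rows that $\sigma$ has not used before column $s$.

Now average over a uniformly random order. The number $t$ of unused rows is uniform on $[m]$ and independent of $\sigma$. These rows are $\sigma(s)$ and a uniformly random set of $t-1$ others. Put $\xi_s=\frac1m\sum_ix_{is}^2$. Then $\mathbb E\,p_{\sigma(s),s}=(1+\xi_s)/m$, so
$$\mathbb E[F_s\mid t]=\frac{t-1}{m-1}+\frac{m-t}{m-1}\cdot\frac{1+\xi_s}{m}\le\frac{t+\xi_s}{m}.$$
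Let $h_m=\sum_{t\le m}1/t$. By Jensen's inequality, $\sum_s\mathbb E\log F_s\le\log(m!/m^m)+h_m\|x\|^2/m^2$. Therefore, using $\mathrm{KL}\ge H^2$,
$$\log R\le-\sum_s\mathrm{KL}(p_{\cdot s}\|B_{\cdot s}/m)+\frac{h_m}{m^2}\|x\|^2\le-\frac{\|x-w\|^2}{6m}+\frac{h_m}{m^2}\|x\|^2 .$$
If $h_m/m\le1/24$, conclude using $\|x\|^2\le2\|w\|^2+2\|x-w\|^2$. Otherwise $m$ is bounded by an absolute constant, and $\|x\|^2\le25m^2\|w\|^2$ suffices. ∎

### A.4 Proof of Theorem 4.1(b)

Fix a group. The claimed bounds are monotone in $k$, so we may assume $G=[k]$. Put $\ell=\log(2k)$. Throughout, $\alpha$ is below a sufficiently small absolute constant.

For both mechanisms, the law $\mu$ of $(J_i)_{i\in G}$ has the form (4). For $\mathsf{Tag}_P$, take $W\equiv1$ and $a_i=P_i$, so that (2) is an equality. For $\mathsf{Max}_P$, let $a_i$ be row $i$ of the matrix $A$ in (1). Let $\Phi(x_1,\dots,x_k)$ be the permanent of $A$ with its first $k$ rows replaced by the $x_i$. The corresponding $W$ is admissible by Alexandrov's inequality.

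In both cases, the conditional law of the labels outside $G$ depends only on the bag of labels inside $G$. So the output is a post-processing of the bags
$$T_c=\{J_i:i\in G,\ y_i=c\},\qquad c\in\mathcal Y .$$
The post-processing is the same for inputs that differ by reordering $G$. It therefore suffices to compare the laws of $(T_c)$. We compare each of them with a common reference law.

**Step 1: the weights are nearly proportional.** Let $\Omega$ be the set of labels $j$ with $0<\max_{i\in G}P_{ij}\le e^{2\alpha}\min_{i\in G}P_{ij}$. Outside $\Omega$,
$$\max_iP_{ij}-e^\alpha\min_iP_{ij}\ge\frac\alpha2\max_iP_{ij}.$$
Summing (S1) over all pairs gives
$$\sum_{i\in G}\sum_{j\notin\Omega}P_{ij}\le\eta:=2k^3\delta/\alpha\le2\alpha^2/k .$$
Hence $H^2(P_1,P_i)\le(e^\alpha-1)^2+\eta\le C\alpha^2$. Since $\sum_j\sqrt{P_{1j}P_{ij}}=1-H^2(P_1,P_i)/2$, Lemma A.2 applies with $t\le C\alpha$. It follows that each function $\log(a_i/a_{i'})$ varies by at most $C\alpha$ over $\Omega$.

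Condition on all labels of $G$ lying in $\Omega$. This event does not depend on the input, so the conditioning costs an additive $\eta$ in the final guarantee. It preserves the form (4), with label set $\Omega$. It changes each $P_Y$ by at most $\sqrt{2\eta}$ in Hellinger distance, so (S2) persists with $C\alpha^2$ on the right. From now on, $\mu$ and $P$ refer to the conditioned law, and we discard labels of probability zero.

**Step 2: the reference law.** Replacing $a_i$ by $u_ia_i$, with $u_i>0$, does not change $\mu$. Choose $u$ to minimize
$$\Phi(a,\dots,a)\Big/\prod_iu_i,\qquad a=\frac1k\sum_iu_ia_i .$$
The minimum is attained, because the ratio is scale invariant, and on $\prod_iu_i=1$ it tends to infinity with $\max_iu_i$. Absorb $u_i$ into $a_i$. Stationarity gives $\Phi(a_i,a,\dots,a)=\Phi(a,\dots,a)$ for every $i$.

Let $\mu_0$ be the law (4) with all weights equal to $a$, let $\nu$ be its marginal, and put $b_i=a_i/a$. Then
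$$\frac1k\sum_ib_i=1,\qquad\mathbb E_\nu b_i=1,\qquad|b_i-1|\le C\alpha .\tag{5}$$
For the last bound, note that $1/b_i$ is a positive combination of the ratios $a_{i'}/a_i$. So $\log b_i$ varies by at most $C\alpha$, and $b_i$ has mean one. Finally, $d\mu/d\mu_0=\prod_ib_i(J_i)/Z$ for a normalizing constant $Z$.

**Step 3: the weights are close to the marginals.** Draw $J\sim\mu$ and an independent uniform permutation $\sigma$, and list the labels as $K_s=J_{\sigma(s)}$. The law $\bar\mu$ of this list has density $R/Z$ with respect to $\mu_0$, where
$$R=\operatorname{per}\big(b_i(K_s)\big)_{i,s}\big/k! .$$
Given the list, $\sigma$ is distributed as in Lemma A.4, with $w_{is}=b_i(K_s)-1$. That lemma gives $\log R\le C\alpha^2\ell$ everywhere. Its lower bound, with Jensen's inequality and Lemma A.3(i), gives
$$\log Z\ge\mathbb E_0\log R\ge-\frac2k\sum_i\mathbb E_\nu(b_i-1)^2\ge-C\alpha^2 .$$
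Consequently,
$$|\log Z|\le C\alpha^2\ell,\qquad0\le\mathrm{KL}(\bar\mu\|\mu_0)=\mathbb E_{\bar\mu}\log R-\log Z\le C\alpha^2\ell .\tag{6}$$

We draw two conclusions. First, apply the variational inequality $\mathrm{KL}(\bar\mu\|\mu_0)\ge\mathbb E_{\bar\mu}F-\log\mathbb E_0e^F$ to $F=\sum_s\log(P_G/\nu)(K_s)$. Lemma A.3(ii) gives $\mathbb E_0e^F\le1$, so
$$kH^2(P_G,\nu)\le k\,\mathrm{KL}(P_G\|\nu)\le C\alpha^2\ell .\tag{7}$$

Second, put $\rho_i=P_i/P_G$. By Bayes' rule, $\Pr[\sigma(s)=i\mid K_s]=\rho_i(K_s)/k$. In the notation of Lemma A.4, this says $\mathbb E[1+x_{is}\mid K_s]=\rho_i(K_s)$. In particular $\rho_i\le3/2$. Jensen's inequality, the upper bound of Lemma A.4, and (6) give
$$\sum_i\mathbb E_{P_G}(\rho_i-b_i)^2\le\frac1k\,\mathbb E_{\bar\mu}\|x-w\|^2\le C\alpha^2\ell-12\,\mathbb E_{\bar\mu}\log R\le C\alpha^2\ell .\tag{8}$$

**Step 4: smoothness transfers to the weights.** Fix an input $\mathbf y$. Let $Y_c$ be its nonempty letter classes in $G$, with sizes $m_c$. Write $b_Y$ and $\rho_Y$ for averages over $i\in Y$. Put $\theta_c=\log(2m_c)/m_c\le1$ and
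$$\phi=\sum_c\Big[m_c(b_{Y_c}-1)^2+\theta_c\sum_{i\in Y_c}(b_i-1)^2\Big].$$
Since $\rho_Y\le3/2$, we have $\mathbb E_{P_G}(\rho_Y-1)^2\le5H^2(P_Y,P_G)$. Replacing $b$ by $\rho$ and using (8),
$$\mathbb E_{P_G}\phi\le C\alpha^2\ell+10\sum_cm_cH^2(P_{Y_c},P_G)+10\,\ell\sum_c\max_{i\in Y_c}H^2(P_i,P_G)\le C\alpha^2\ell .$$
The last step uses (S2) twice: once for the classes, and once for a family containing one singleton from each class.

Now $0\le\phi\le Ck\alpha^2$ by (5), and $\nu\le2P_G+2(\sqrt\nu-\sqrt{P_G})^2$ pointwise. So (7) yields
$$\mathbb E_\nu\phi\le C\alpha^2\ell .\tag{9}$$
For $i\in Y_c$, put $w_i=b_i/b_{Y_c}-1$, and let $v_c=\frac1{m_c}\sum_{i\in Y_c}w_i^2$. Then $|w_i|\le C\alpha$ and $\sum_{i\in Y_c}w_i=0$. Also $v_c\le\frac C{m_c}\sum_{i\in Y_c}(b_i-1)^2$. Thus (9) gives
$$\sum_cm_c\,\mathbb E_\nu(b_{Y_c}-1)^2\le C\alpha^2\ell,\qquad\sum_c\log(2m_c)\,\mathbb E_\nu v_c\le C\alpha^2\ell .\tag{10}$$

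**Step 5: the privacy loss.** Let $L$ be the log-likelihood ratio of the bags $(T_c)$ under $\mu$ against $\mu_0$. Under $\mu_0$, given the bags, each is dealt uniformly and independently to its class. Therefore
$$L=S+\sum_c\log R_c-\log Z,$$
where
$$S=\sum_c\sum_{s\in Y_c}\log b_{Y_c}(J_s),\qquad R_c=\frac{\operatorname{per}\big(1+w_i(J_s)\big)_{i,s\in Y_c}}{m_c!}.$$
Put $\tilde w_i=w_i-\mathbb E_\nu w_i$. By (5), $\mathbb E_\nu[w_ib_{Y_c}]=0$, so $\mathbb E_\nu w_i=\mathbb E_\nu[w_i(1-b_{Y_c})]$. Cauchy–Schwarz and (10) then give $\sum_i(\mathbb E_\nu w_i)^2\le C\alpha^2\ell$. Lemma A.4 and (6) now imply
$$|L|\le|S|+CV+4U+C\alpha^2\ell,\tag{11}$$
where
$$V=\sum_c\theta_c\sum_{s\in Y_c}v_c(J_s),\qquad U=\sum_c\sum_{i\in Y_c}\Big(\frac1{m_c}\sum_{s\in Y_c}\tilde w_i(J_s)\Big)^2 .$$
We bound an exponential moment of each term using Lemma A.3(iii) and (10).

*The term $S$.* For $|b-1|\le C\alpha$, Taylor's theorem gives $b^{\pm2/\alpha}\le1\pm\frac2\alpha(b-1)+C\alpha^{-2}(b-1)^2$. Since $\mathbb E_\nu b_{Y_c}=1$,
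$$\mathbb E_0e^{\pm S/\alpha}\le\prod_c\big(\mathbb E_\nu b_{Y_c}^{\pm2/\alpha}\big)^{m_c/2}\le e^{C\ell}.$$

*The term $V$.* Since $0\le\theta_cv_c/\alpha^2\le C$,
$$\mathbb E_0e^{V/\alpha^2}\le\prod_c\big(\mathbb E_\nu e^{2\theta_cv_c/\alpha^2}\big)^{m_c/2}\le\exp\Big(C\alpha^{-2}\sum_cm_c\theta_c\,\mathbb E_\nu v_c\Big)\le e^{C\ell}.$$

*The term $U$.* Let $g_i$ be independent standard Gaussians, and put $X_c(j)=m_c^{-1/2}\sum_{i\in Y_c}g_i\tilde w_i(j)$. For fixed $j$, this is a centered Gaussian. Its variance $\tilde v_c(j)$ satisfies $\tilde v_c\le C\alpha^2$ and $\mathbb E_\nu\tilde v_c\le\mathbb E_\nu v_c$. For fixed $g$, we have $\mathbb E_\nu X_c=0$. Choose $\lambda=1/(C\alpha)$ so that $8\lambda^2\tilde v_c\le1/2$. Then
$$\mathbb E_0e^{\lambda^2U/2}=\mathbb E_g\,\mathbb E_0\prod_c\prod_{s\in Y_c}e^{\lambda X_c(J_s)/\sqrt{m_c}}\le\mathbb E_g\prod_c\big(\mathbb E_\nu e^{2\lambda X_c/\sqrt{m_c}}\big)^{m_c/2}.$$
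By $e^x\le x+e^{x^2}$ and Jensen's inequality, the factor for class $c$ is at most
$$\big(\mathbb E_\nu e^{4\lambda^2X_c^2/m_c}\big)^{m_c}\le\mathbb E_\nu e^{4\lambda^2X_c^2}.$$
Different classes use different Gaussians, so
$$\mathbb E_0e^{\lambda^2U/2}\le\prod_c\mathbb E_\nu(1-8\lambda^2\tilde v_c)^{-1/2}\le\exp\Big(8\lambda^2\sum_c\mathbb E_\nu v_c\Big)\le e^{C\ell}.$$

Combining these three bounds with (11) by Hölder's inequality gives $\mathbb E_0e^{|L|/(C\alpha)}\le e^{C\ell}$. By Jensen's inequality, there is then an absolute constant $C_1$ such that, for every input,
$$\mathbb E_0\exp\big(|L|/(C_1\alpha)\big)\le2k .\tag{12}$$

**Step 6: conclusion.** Let $\mathbf y,\mathbf y'$ differ by reordering $G$. They have the same class sizes and $\mu_0$ is exchangeable, so they induce the same reference law on $(T_c)$. Let $L,L'$ be their log-likelihood ratios against it, and put $\gamma=1/(4C_1\alpha)\ge1$. By Cauchy–Schwarz and (12),
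$$\Pr_{\mathbf y}[L-L'>\alpha']\le\mathbb E_0\,e^{L+\gamma(L-L'-\alpha')}\le e^{-\gamma\alpha'}\,\mathbb E_0\,e^{2\gamma|L|+2\gamma|L'|}\le2k\,e^{-\gamma\alpha'}.$$
The right side equals $\beta$ when $\alpha'=4C_1\alpha\log(2k/\beta)$. Adding the probability $\eta$ from Step 1 completes the proof. ∎

### A.5 Proof of Proposition 4.3

Give each derangement weight $1$ and every other permutation weight $e^\alpha$. This shuffler is $(\alpha,0)$-private. Let $d_k\ge1/3$ be the fraction of permutations that are derangements. The expected number of fixed points is
$$\theta=\big(1-d_k(1-e^{-\alpha})\big)^{-1}\ge e^{\alpha/5}.$$
By symmetry, $P$ has diagonal entries $\theta/k$ and equal off-diagonal entries, which are at most $1/k$.

The mechanism $\mathsf{Max}_P$ weights $\pi$ by $z^{\mathrm{fix}(\pi)}$, where $z>1$ is chosen to give mean $\theta$. Indeed, this law has the form (1) and has marginals $P$. Under the uniform law, $\mathbb E z^{\mathrm{fix}}=\sum_{m\le k}(z-1)^m/m!$. The logarithmic derivative of this function is at most one, so $\theta\le z$.

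Take an input with distinct entries, and consider the output in which every response keeps its position. Under either mechanism, this output has probability $p\ge k^{-k}=2\beta$. After a cyclic shift of the input, its probability is at most $\theta^{-k}p$. Privacy therefore requires $p\le e^{\alpha'}\theta^{-k}p+p/2$. Hence $\alpha'\ge k\alpha/5-\log2$. ∎

### A.6 Proof of Theorem 4.4

The output of $\mathsf{Pad}_P$ is equivalent to its table of counts. These are independent Poisson variables with means $1+\sum_{i:y_i=c}P_{ij}$.

**Lemma A.5.** *Suppose the mean tables of any two neighbors are within Euclidean distance $\Delta\le1/2$. Then $\mathsf{Pad}_P$ is $\big(2\Delta(2+\log\frac1\beta),\beta\big)$-private.*

*Proof.* Write corresponding means as $m$ and $m(1+x)$. As $m\ge1$, we have $|x|\le\Delta$ and $\sum mx^2\le\Delta^2$. Let $L$ be the privacy loss and put $\lambda=1/(2\Delta)\ge1$. The Poisson moment generating function and Taylor's theorem give
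$$\log\mathbb Ee^{\lambda L}=\sum m\big[(1+x)^{-\lambda}-1+\lambda x\big]\le8\lambda^2\sum mx^2\le2 .$$
Markov's inequality finishes the proof. ∎

Let $\mathcal Y=\{\pm1\}$. Two neighbors differ by changing $+1$ to $-1$ on a set $Y$, and $-1$ to $+1$ on a set $Y'$. These sets are disjoint, have equal size, and lie in one group. Put $u=\sum_{i\in Y}P_i-\sum_{i\in Y'}P_i$. The two mean tables are at distance $\sqrt2\,\|u\|_2$.

Run the given shuffler on a random input equal to $+1$ on $Y$, to $-1$ on $Y'$, and to independent uniform signs elsewhere. Let $\lambda$ be the law of the output $\mathbf z$. Let $\bar\lambda$ be its law when the entries in $Y\cup Y'$ are first permuted uniformly. These laws are $(\alpha,\delta)$-close.

For $F=\langle u,\mathbf z\rangle$, we have $|F|\le k$, $\ \mathbb E_\lambda F=\|u\|_2^2$ and $\mathbb E_{\bar\lambda}F=0$. A uniformly random balanced sign vector has covariance at most $2I$. The same is then true of the whole permuted input, and of its image under any fixed permutation. Hence $\mathbb E_{\bar\lambda}F^2\le2\|u\|_2^2$.

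Lemma A.1 gives $\|u\|_2^2\le10\alpha^2$. Apply Lemma A.5 with $\Delta=5\alpha$. ∎

### A.7 Proof of Proposition 4.5

Conditioning on the permutation shows that the shuffler's estimate has variance at least $s^2\|u\|_2^2$.

For $\mathsf{Tag}_P$, use $\sum_iu_{J_i}g(y_i)$, which has the same mean. Its terms are independent, so its variance is at most $\sum_{i,j}P_{ij}u_j^2=\|u\|_2^2$.

For $\mathsf{Pad}_P$ with counts $N_{jc}$, use $\sum_{j,c}u_jg(c)(N_{jc}-1)$, which again has the same mean. Given $\mathbf y$, its variance is at most $(q+1)\|u\|_2^2$. Its conditional mean has variance at most $\|Pu\|_2^2\le\|u\|_2^2$.

The three estimates have equal bias and $s\le1$, so the claims follow. ∎

### A.8 Proof of Theorem 5.1

*Part 1.* Let $Y_x=x+\{0,\dots,r-1\}^2$. The squares $Y_x$ and $Y_{x+(r,0)}$ are disjoint and lie in one group. By Thm. 4.1(a),
$$H(P_{Y_x},P_{Y_{x+(r,0)}})\le\sqrt{60}\,\alpha/r\le8\alpha/r .$$
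Put $t=\lfloor r/(16\alpha)\rfloor$ and $x'=x+(tr,0)$. By the triangle inequality, $\mathrm{TV}(P_{Y_x},P_{Y_{x'}})\le1/2$.

For every position, its distances to $Y_x$ and $Y_{x'}$ sum to at least $(t-1)r$. So the average displacements of the two squares sum to at least $(t-1)r/2$. Averaging over $x$ gives displacement at least $(t-1)r/4\ge r^2/(C\alpha)$.

*Part 2.* Put $\alpha_1=\alpha/(C\log(k/\delta))$ and
$$P_{ij}\propto\exp\big(-\alpha_1d(i,j)/(2r\sqrt k)\big).$$
By translation invariance, $P$ is doubly stochastic. Its displacement is $O(r\sqrt k/\alpha_1)$. Rows in one group agree entrywise within a factor $e^{\alpha_1/\sqrt k}$. Hence $H^2(P_Y,P_G)\le\alpha_1^2/k$ for all nonempty $Y\subseteq G$, and $P$ is $(\alpha_1,0)$-smooth. Apply Thm. 4.1(b) to $\mathsf{Max}_P$ with $\beta=\delta$.

*Part 3.* For an integer $D\ge r$, let $\psi(x)=(D-|x|)_+/D^2$ and $P_{ij}=\psi(j_1-i_1)\,\psi(j_2-i_2)$. This matrix is doubly stochastic and has displacement at most $D$.

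Rows in one group differ entrywise by at most $4r/D^3$, and together they are supported on at most $16D^2$ positions. Reordering the group changes the means at each such position by at most $4kr/D^3$ in total over the letters. So Lemma A.5 applies with $\Delta=16kr/D^2$. Take $\beta=\delta$ and $D=\big\lceil C\sqrt{r^3\log(1/\delta)/\alpha}\,\big\rceil$. ∎

### A.9 Additional Related Work

Han and Niles-Weed (2024) bound the $\chi^2$ divergence between a shuffled collection of independent samples and its i.i.d. counterpart. The factors $R_c$ in Step 5 measure the same phenomenon. We need exponential tails for all classes jointly, and we need them for the dependent labels of a permutation as well.

Lemma A.3(ii) is the dual form of entropic independence (Anari et al., 2022), and part (iii) combines it with the inequality of Carlen et al. (2006). The random-order entropy argument in Lemma A.4 follows Radhakrishnan (1997) and Anari and Rezaei (2019). The lower bound in that lemma uses the scaling argument of Linial et al. (2000). The minimization in Step 2 is that of the capacity of Gurvits (2008). Poisson dummy messages were used for counting in the shuffle model by Ghazi et al. (2020).
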